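# The Optimality of Node Splitting: Size, Error and Search in MPE Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Node splitting, the operation behind the mini-bucket algorithm, bounds the probability of a most probable explanation (MPE) by exact inference in a simplified model. We prove that it is optimal on every network structure, in the following sense. Fix the structure and an error tolerance, and let the domains and the positions of the zero parameters be arbitrary. Splitting nodes and compiling the result then gives a bound whose size is within a constant factor of the smallest linear program that guarantees this tolerance. Up to logarithmic factors, the same holds against circuits with arbitrary monotone gates, and against methods that choose their inequalities adaptively from a polynomial pool. For tables without zeros, this determines the whole trade-off between size and error. We also prove that the minimum number of split variables is the exact exponent of branch-and-bound search, among all linear programming bounds of comparable size. All results are unconditional.

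## 1 INTRODUCTION

Choi, Chavira and Darwiche (2007) showed that a mini-bucket bound (Dechter & Rish, 2003) is the exact MPE value of a network in which some nodes have been split. They drew two recommendations from this. The split network should be compiled by a method that exploits local structure, such as zeros. Search should branch only on the split variables, so it pays to split few of them.

There are many other ways to generate upper bounds, including tree reweighting (Wainwright, Jaakkola, & Willsky, 2005), cluster pursuit (Sontag et al., 2008) and cost shifting (Ihler et al., 2012). These recover some of the dependencies that a split discards, and on particular models they are often much tighter. One may therefore expect that some relaxation has a better *guarantee* than splitting does at the same cost. We show that, in broad classes of methods, none does, whatever the network structure.

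First, we determine the trade-off between size and error. Suppose each variable has $q$ values and no parameter is zero. A split with clusters of $k$ variables has size $O(q^k)$, and its error is at most the total range of the factors it detaches. If $k$ is at least the arity of the factors, then no linear program (LP) of size $o(q^{k+1})$ improves on the best such guarantee by any constant.

Second, we account for zeros. For each individual pattern of zeros and each tolerance, one combinatorial quantity gives the size of the best LP, up to a constant factor. A compiled family of split networks attains it.

Third, we show that the reduced search space of Choi et al. has optimal size. If $m$ variables must be fully split to obtain clusters of $k$ variables, then search visits $\Omega(q^m)$ nodes in the worst case. This holds for every dynamic variable order and all LP bounds of size $o(q^{k+1})$.

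Section 2 defines the classes of bounds and reviews earlier work. Section 3 constructs the bound based on splitting. Section 4 gives a converse to the junction tree theorem, on which our lower bounds rest. Sections 5 and 6 treat bounds and search respectively, and Section 7 concludes. All proofs are in the Appendix.

## 2 UPPER BOUNDS ON THE MPE

A *structure* consists of a set $V$ of $n$ variables and a list of factors. Each factor $f$ has a nonempty scope, also written $f$, and a *range* $w_f\in(0,\infty]$. The scopes cover $V$.

A *support pattern* gives each variable a finite domain, and each factor a set $R_f$ of nonzero entries. A table containing a zero has infinite range on the logarithmic scale, so we require $R_f$ to be the full table when $w_f<\infty$. We assume that every value occurs in some nonzero entry. Let
$$N=\sum_f|R_f|,\qquad \Omega=\{x : x_f\in R_f\text{ for all }f\}.$$
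Members of $\Omega$ are *solutions*, and we assume there is at least one.

The *parameters* $\theta$ give each entry $t\in R_f$ a real log-value $\theta_f(t)$ with $-w_f\le\theta_f(t)\le 0$. Up to an additive constant, the logarithm of the MPE probability is
$$\mathrm{OPT}(\theta)=\max_{x\in\Omega}\theta(x),\qquad \theta(x)=\sum_f\theta_f(x_f).$$
The conditional probability tables of a Bayesian network, reduced by evidence, are factors of this kind. Conversely, every such model arises from a network with the variables as uniform roots and one observed binary child per factor.

A bound $U$ has *error at most* $\Delta$ if
$$\mathrm{OPT}(\theta)\le U(\theta)\le \mathrm{OPT}(\theta)+\Delta\quad\text{for all }\theta.$$
Throughout, $0\le\Delta<\infty$. **Constants in $O$, $\Omega$ and $\Theta$ depend only on the structure and on $\Delta$.** They do not depend on the domains or the support pattern. The objects in the next three definitions may depend arbitrarily on the support pattern.

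**Definition 1** *An* LP bound *consists of a polyhedron $Q$, a point $p^x\in Q$ for each solution $x$, and, for each $\theta$, an affine function $\ell_\theta$ with $\ell_\theta(p^x)=\theta(x)$. Its value is $U(\theta)=\sup_{Q}\ell_\theta$. Its size is the number of inequalities defining $Q$.*

Auxiliary variables and equations are free. Some methods look at $\theta$ before deciding which inequalities to use, and the next definition covers them.

**Definition 2** *A* pool *is a finite set of nonnegative functions on $\Omega$. A* certificate *of length $r$ for $\theta$ writes the function $x\mapsto\mathrm{OPT}(\theta)+\Delta-\theta(x)$ as a nonnegative combination of at most $r$ members of the pool.*

By LP duality, an LP bound of size $r$ and error at most $\Delta$ gives certificates from a pool of $r+1$ functions: the slacks of its inequalities at $p^x$, and the constant $1$. A cutting-plane method gives short certificates from a larger pool.

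**Definition 3** *A* monotone circuit *has the parameters and real constants as inputs. Each gate applies an arbitrary nondecreasing function $\mathbb R^2\to\mathbb R$. Its size is its number of nodes.*

Examples include mini-bucket elimination, compiled max-product circuits, and minima of several such bounds.

Earlier work addresses parts of our question. For exact inference with binary variables, Aboulker et al. (2019) determine the LP size in minor-closed classes, up to a constant in the exponent. Fan, Koutris and Zhao (2024) determine the worst-case exponent of exact semiring circuits over sparse tables; see also Berkholz and Vinall-Smeeth (2026). Carbonnel, Romero and Živný (2022) characterize exactness of the Sherali–Adams hierarchy on a given structure. Romero, Wrochna and Živný (2021) show that this hierarchy approximates well on structures close to bounded treewidth.

Lower bounds for arbitrary approximate LPs are due to Chan et al. (2016), with refinements by Lee, Raghavendra and Steurer (2015) and by Kothari, Meka and Raghavendra (2017). Those relaxations must serve all constraint graphs on the given variables. Here the relaxation is tailored to one structure and one support pattern, and we find its optimal size at every error.

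## 3 SPLITTING AND COMPILING

A *jointree* is a tree of distinct subsets of $V$, called clusters, such that the clusters containing any given variable form a nonempty subtree. It *covers* a set if some cluster contains that set. We do not require a jointree to cover every scope.

**Definition 4** *The* cost *of a jointree is the total range of the factors it does not cover. The jointree is* admissible *if its cost is at most $\Delta$.*

Each jointree describes a split, in which every uncovered factor receives private clones of its variables. In the Bayesian network of Section 2, this splits the roots along the edges into that factor's child. We omit the uniform priors of the clones, as the constant $\beta$ of Choi et al. does. Exact inference in the split model replaces each uncovered factor by its maximum, so the error is at most the cost.

When there are zeros, cluster tables can be pruned. It can also help to let different jointrees handle different solutions. The following quantity measures how much can be saved.

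**Definition 5** *A set $S\subseteq V$ is a* key *of $M\subseteq\Omega$ if no two members of $M$ agree on $S$. The* key number *$\kappa=\kappa_\Delta$ is the largest size of a set $M\subseteq\Omega$ such that every admissible jointree has a cluster that is a key of $M$.*

For example, take three variables with a factor on each pair, all of infinite range. Every admissible jointree has the cluster $V$, so $\kappa=|\Omega|$. If instead one factor has range at most $\Delta$, then the other two scopes form an admissible jointree, and $\kappa\le N$.

**Theorem 1** *There is a bound of error at most $\Delta$ that is the maximum of $O(1)$ values, each obtained by exact inference in a split model with pruned cluster tables. It can be computed by a $(\max,+)$ circuit of size $O(N+\kappa)$, and it is also an LP bound of size $O(N+\kappa)$.*

The proof considers all ways of selecting one cluster from each jointree. This device comes from query evaluation (Abo Khamis, Ngo, & Suciu, 2017; Fan et al., 2024).

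## 4 LOCAL CONSISTENCY

A *complex* is a nonempty family $\mathcal S$ of subsets of $V$ that is closed under taking subsets. A *consistent system* on $\mathcal S$ has a finite set of *labels* $\Lambda_v$ for each variable, and a distribution $\mu_S$ on $\prod_{v\in S}\Lambda_v$ for each $S\in\mathcal S$. We require $\mu_T$ to be the marginal of $\mu_S$ whenever $T\subseteq S$. An assignment $z\in\Lambda=\prod_v\Lambda_v$ is *supported on* $S$ if $\mu_S(z_S)>0$.

For instance, let $\mathcal S$ consist of the proper subsets of three variables, and let each pair be uniform on $\{01,10\}$. This system is consistent, but no assignment is supported on all three pairs. We show that every complex has a system in which all such cyclic configurations fail at once.

**Theorem 2** *Every complex $\mathcal S$ containing the singletons has a consistent system with the following property. For each $z\in\Lambda$, some jointree with all its clusters in $\mathcal S$ covers every set on which $z$ is supported.*

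This is a converse to the junction tree theorem. Suppose $\mathcal S$ contains the scopes and all ranges are finite. Give value $0$ to supported entries and value $-w_f$ to the others. The LP that enforces consistency on $\mathcal S$ then has value $0$. Each actual assignment, however, loses at least the cost of the cheapest jointree within $\mathcal S$. So in the worst case, using all clusters of $\mathcal S$ together has the same error as the best single split.

Vorob'ev (1962) characterized the complexes on which consistent distributions always extend to a joint distribution. Greco and Scarcello (2017) proved the analogue of the exactness statement with auxiliary clusters, for sets of tuples in place of distributions. Our proof repeatedly unwinds cycles, in the manner of Hubička, Konečný and Nešetřil (2022).

## 5 OPTIMALITY OF SPLITTING

When $\kappa\le N$, the bound of Theorem 1 already has size linear in the input. Otherwise we have the following lower bound, which is our main result.

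**Theorem 3** *Suppose $\kappa>N$. If a pool of $L$ functions gives every $\theta$ a certificate of length $r$, where $1\le r\le L$, then*
$$\kappa=O\big(r\,(1+\log(L/r))^n\big).$$

Taking $L=r$ and applying Theorem 1 gives the answer for linear programs.

**Corollary 1** *For any support pattern, let $r^\star$ be the least size of an LP bound with error at most $\Delta$. Then*
$$N+r^\star=\Theta(N+\kappa).$$

Nonlinear operations give at most a polylogarithmic saving, as long as they are monotone.

**Theorem 4** *Suppose $\kappa>N$. If a monotone circuit of size $s$ has error at most $\Delta$, then $\kappa=O\big(s\log^{n^2}(2sN)\big)$.*

Both proofs apply Theorem 2 to the non-keys of an optimal set $M$, and then give each value of each variable a random label. A single inequality or gate depends significantly on the labels of only a few values. For nearly all members of $M$, the variables taking those values do not form a key. On such variables the system is a true distribution, so the inconsistency cannot be detected.

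For Theorem 3 we use the entropy method of Chan et al. (2016). We avoid logarithmic losses by charging each inequality for how often it is used. For Theorem 4 we use the sunflower method (Razborov, 1985; Alon & Boppana, 1987), as developed for real gates and lifting by Pudlák (1997), Garg et al. (2018) and Lovett et al. (2022).

### 5.1 TABLES WITHOUT ZEROS

Without zeros, a single split network suffices and no pruning is needed.

**Corollary 2** *Suppose all tables are full. Let $s^\star$ be the minimum, over admissible jointrees, of the size of the largest cluster table. Then $2^{-n}s^\star\le\kappa\le s^\star$.*

**Corollary 3** *Suppose all ranges are finite, all domains have size $q$, and all scopes have size at most $k$. Let $e_k$ be the least cost of a jointree whose clusters have at most $k$ variables. One split network achieves error at most $e_k$ with size $O(q^k)$. As $q\to\infty$, LP bounds of size $o(q^{k+1})$ and monotone circuits of size $o(q^{k+1}/\log^{n^2}q)$ have worst-case error at least $e_k-o(1)$.*

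The optimal error is therefore a step function of size, with steps only at integer powers of $q$. For example, on a complete graph with unit ranges, $e_k=\binom{n-k+1}{2}$ for $2\le k\le n$.

## 6 OPTIMALITY OF THE REDUCED SEARCH SPACE

A *search tree* has partial instantiations as its nodes. Each internal node selects an uninstantiated variable, in any way that may depend on $\theta$, and has one child per value. We give the search $\mathrm{OPT}(\theta)$ as its incumbent for free.

We first consider total work, for any support pattern and tolerance. Suppose each leaf that has solutions is closed by jointree inference in some split model, with value at most $\mathrm{OPT}(\theta)+\Delta$. The clones, the jointree and any cost shifting between clones may depend on the leaf and on $\theta$. The tables may omit entries that no solution below the leaf uses.

**Corollary 4** *Suppose $\kappa>N$. For some $\theta$, the tables at the leaves of every such search have $\Omega(\kappa/\log^n(2N))$ entries in total.*

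Search therefore cannot do much less work than the bound of Theorem 1. Its advantage is that it can work with small tables, so we next ask how many nodes it needs when the size of each bound is limited.

Let all tables be full, with domains of size $q$ and scopes of size at most $k$, and let $\Delta=0$. A search has *bounds of size $r$* if each partial instantiation $u$ has a pool of at most $r$ nonnegative functions on its completions, fixed independently of $\theta$. An incomplete $u$ may be a leaf only if $\mathrm{OPT}(\theta)-\theta(x)$ is a nonnegative combination of this pool on the completions $x$ of $u$.

This allows a different LP bound at every node. With $r=O(q^k)$, it already allows every dynamic choice of splits and cost shifts with clusters of at most $k$ variables.

Let $m$ be the least size of a set $Z$ such that some jointree on $V\setminus Z$, with clusters of at most $k$ variables, covers every $f\setminus Z$. This is the least number of variables that must be fully split, the quantity in the problem D-FS of Choi et al.

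**Theorem 5** *With bounds of size $O(q^k)$, search can always finish with $O(q^m)$ nodes. With any bounds of size $o(q^{k+1})$, there are parameters for which every search tree has $\Omega(q^m)$ leaves, once $q$ is large enough.*

## 7 CONCLUSION

On every structure, at every tolerance and for every pattern of zeros, splitting followed by compilation is within a constant factor of the best linear programming bound. For full tables, branching on a smallest set of split variables is likewise optimal for exact search. The gains of more elaborate schemes of these kinds must therefore come from the particular parameters, or from factors that depend only on the structure.

These results have limits. They concern a fixed structure with growing tables, and our constants grow very rapidly with $n$. Some dependence on the structure is unavoidable, since bipartite matching has a small LP but no small $(\max,+)$ circuit (Jerrum & Snir, 1982). Theorem 1 bounds the size of the compiled object, and its construction may enumerate $\Omega$. Finally, we do not treat semidefinite relaxations, general non-monotone algorithms, or compilers that exploit equalities among nonzero parameters.

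## A PROOFS

**Proof of Theorem 1** Call a family $\mathcal B$ of subsets of $V$ a *blocker* if it contains a cluster of every admissible jointree. The one-cluster jointree is admissible, so blockers are nonempty. For each blocker, choose an inclusion-maximal $M_{\mathcal B}\subseteq\Omega$ for which every member of $\mathcal B$ is a key. Then $|M_{\mathcal B}|\le\kappa$. Let $P$ be the union of these $O(1)$ sets, and let $P_S$ be its projection on $S$.

For an admissible jointree $\mathcal T$, let
$$\Omega_{\mathcal T}=\{x: x_S\in P_S\text{ for every cluster }S\text{ of }\mathcal T\}.$$
Covered factors receive entries of solutions, and uncovered factors have full tables. Hence $\Omega_{\mathcal T}\subseteq\Omega$.

Conversely, suppose a solution $x$ lies in no $\Omega_{\mathcal T}$. Then $\mathcal B=\{S:x_S\notin P_S\}$ is a blocker, and $x$ could be added to $M_{\mathcal B}$. This contradicts maximality. So the sets $\Omega_{\mathcal T}$ have union $\Omega$, and
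$$U(\theta)=\max_{\mathcal T}\Big[\max_{x\in\Omega_{\mathcal T}}\sum_{f\text{ covered}}\theta_f(x_f)+\sum_{f\text{ uncovered}}\max_t\theta_f(t)\Big]$$
has error at most $\Delta$. Max-sum propagation on the tables $P_S$ computes it with $O(N+\kappa)$ gates.

For the LP, treat each uncovered factor as an extra cluster on its clones. Use one nonnegative variable for each entry of each cluster of each $\mathcal T$. Require adjacent clusters to agree on their separator, and every cluster of $\mathcal T$ to have total mass $\lambda_{\mathcal T}$, where $\sum\lambda_{\mathcal T}=1$. By the junction tree theorem (Wainwright & Jordan, 2008, Proposition 2.1), consistent cluster distributions on a jointree extend to a joint distribution. The LP therefore has value $U(\theta)$. For $p^x$, take the point mass on $x$ in a jointree with $x\in\Omega_{\mathcal T}$, with clones set to agree with $x$. $\square$

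**Proof of Theorem 2** The *graph* of a complex $\mathcal K$ has the singletons of $\mathcal K$ as vertices and its pairs as edges. Call $\mathcal K$ *acyclic* if this graph is chordal and all its cliques belong to $\mathcal K$. The maximal cliques of a chordal graph can be arranged in a tree with the running intersection property. After adding any missing variables as singleton clusters, an acyclic $\mathcal K\subseteq\mathcal S$ is thus covered by a jointree with clusters in $\mathcal S$.

*Obstructions.* Suppose $\mathcal K$ is not acyclic. We claim that it has a consistent system in which no assignment is supported on every member of $\mathcal K$. There are two cases.

- The graph has a chordless cycle $W$ of length at least four. Use labels $\{0,1\}$ on $W$. Make one edge uniform on the unequal pairs, and every other edge uniform on the equal pairs.
- There is a minimal clique $W\notin\mathcal K$, so $|W|\ge3$. Use $|W|-1$ labels on $W$, and give each proper subset of $W$ a uniformly random injective labeling.

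Give each variable outside $W$ a single label, and give $S\in\mathcal K$ the distribution of $S\cap W$. The claim follows by parity in the first case and by the pigeonhole principle in the second.

*One round.* Let $\mu$ be a consistent system on $\mathcal S$. For $z\in\Lambda$, let $\mathcal K(z)$ be the complex of sets on which $z$ is supported. Call $z$ *bad* if $\mathcal K(z)$ is not acyclic, and in that case let $\nu^z$ be the system on $\mathcal K(z)$ just constructed.

We define a new system $\mu'$. A new label for $v$ consists of an old label $a_v$, together with a $\nu^z$-label for each bad $z$ with $z_v=a_v$. To sample from $\mu'_S$, first draw $a$ from $\mu_S$. For each bad $z$, the set
$$A_z=\{v\in S:a_v=z_v\}$$
belongs to $\mathcal K(z)$, since $z$ agrees there with a tuple of positive probability. Draw the additional labels from $\nu^z_{A_z}$, independently for different $z$. Consistency of $\mu$ and of each $\nu^z$ implies consistency of $\mu'$.

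Let $z'$ be a new assignment whose old labels are $z$. Then $\mathcal K(z')\subseteq\mathcal K(z)$. If $z$ is bad, the inclusion is strict, since otherwise the $\nu^z$-labels of $z'$ would be supported on every member of $\mathcal K(z)$.

*Iteration.* Start with one label per variable, and perform $|\mathcal S|$ rounds. A final assignment determines an assignment in each earlier system, and their complexes form a decreasing chain. Each complex contains $\emptyset$, so the chain cannot decrease strictly in every round. One of these complexes is therefore acyclic, and it contains the last one. $\square$

The next lemma is standard (cf. Abramsky & Brandenburger, 2011). Expectations over $z\in\Lambda$ are uniform.

**Lemma 1** *For every consistent system on $\mathcal S$, there is a function $\rho:\Lambda\to\mathbb R$ such that $\mathbb E[\rho g]=\mathbb E_{\mu_S}[g]$ whenever $g$ depends only on $z_S$ for some $S\in\mathcal S$.*

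**Proof of Lemma 1** Let $d_S$ be the density of $\mu_S$ relative to the uniform distribution, and put
$$\rho=\sum_{T\in\mathcal S}\ \sum_{A\subseteq T}(-1)^{|T\setminus A|}d_A.$$
Consistency gives $\mathbb E[d_A\mid z_S]=d_{A\cap S}$. After conditioning on $z_S$, the inner sum therefore vanishes unless $T\subseteq S$. By Möbius inversion, the remaining terms sum to $d_S$. $\square$

A *position* is a pair $(v,a)$, where $a$ is a value of $v$. A *labeling* $y$ gives each position $(v,a)$ a label in $\Lambda_v$. It turns a full or partial instantiation $x$ into a tuple of labels $y(x)$. Random labelings are uniform, so $y(x)$ is uniform for each fixed $x$. For a set $J$ of positions, let
$$J[x]=\{v:(v,x_v)\in J\}.$$
Suppose that every set outside $\mathcal S$ is a key of $M$. If $J[x]\notin\mathcal S$, then $x\in M$ is determined by those of its positions that lie in $J$. Hence
$$|\{x\in M:J[x]\notin\mathcal S\}|\le(|J|+1)^n.\tag{1}$$

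**Lemma 2** *Fix a consistent system on $\mathcal S$ and a number $\eta>0$. There is a constant $C$, depending only on these, with the following property. Let $M$ be a nonempty set of instantiations for which every set outside $\mathcal S$ is a key. Suppose*
$$\Phi(x,y)=\sum_{i=1}^La_i(x)b_i(y)\le1$$
*for all $x\in M$ and all $y$. Suppose also that $a_i,b_i\ge0$, and that for each $y$ at most $r$ of the $b_i(y)$ are nonzero, where $1\le r\le L$. Then, for uniform $x\in M$,*
$$\mathbb E_{x,y}\big[\rho(y(x))\,\Phi(x,y)\big]\ge-\eta-\frac{C\,r\,(1+\log(L/r))^n}{|M|}.$$

**Proof of Lemma 2** Consider one nonzero term $a(x)b(y)$. Scale it so that $\max b=1$, which gives $a\le1$. Put $\beta=\mathbb E\,b$, and let $\nu$ be the distribution on labelings with density $b/\beta$.

Let $h(J)$ be the relative entropy of the marginal $\nu_J$ with respect to the uniform distribution. Then $0\le h(J)\le\log(1/\beta)$. Put $\varepsilon=\eta^2/(2\|\rho\|_\infty^2)$. Starting from $J=\emptyset$, add a set of at most $n$ positions whenever this increases $h$ by more than $\varepsilon$. The process ends with
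$$|J|\le(n/\varepsilon)\log(1/\beta).$$

Fix $x$, and let $T$ be its set of positions outside $J$. By the chain rule, $h(J\cup T)-h(J)$ is the relative entropy of $\nu_{J\cup T}$ with respect to $\nu_J\times\text{uniform}$, and it is at most $\varepsilon$. If $J[x]\in\mathcal S$, then Lemma 1 shows that $\rho(y(x))$ has nonnegative expectation under the latter distribution. Pinsker's inequality then gives
$$\mathbb E_\nu\,\rho(y(x))\ge-\|\rho\|_\infty\sqrt{2\varepsilon}=-\eta.$$
Using (1) for the remaining $x$, we obtain
$$\mathbb E_{x,y}[\rho(y(x))\,a(x)b(y)]\ge-\eta\,\mathbb E[ab]-\frac{C'\beta\,(1+\log(1/\beta))^n}{|M|}.\tag{2}$$

Let $p=r/L$. For all $\beta\in(0,1]$,
$$\beta(1+\log(1/\beta))^n\le C''(\beta+p)(1+\log(1/p))^n.$$
This is clear for $\beta\ge p$. For $\beta=pu$ with $u<1$, it holds because $u(1+\log(1/u))^n$ is bounded. Now sum (2) over all terms, using $\mathbb E\,\Phi\le1$, $\sum_i\beta_i\le r$ and $Lp=r$. $\square$

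**Proof of Theorem 3** Let $M$ attain $\kappa$, and let $\mathcal S$ be the complex of its non-keys. Since $|M|>N\ge|R_f|$, this complex contains every scope, and hence every singleton. No admissible jointree has all its clusters in $\mathcal S$.

Take the system given by Theorem 2. There are finitely many complexes on $V$, so quantities that depend only on this system count as constants. For every $z$, the factors on which $z$ is unsupported have total range greater than $\Delta$. Otherwise, the jointree given by Theorem 2 would be admissible. Put
$$\hat w_f=\min(w_f,\Delta+1),\qquad c(z)=\sum_{f:\ \mu_f(z_f)=0}\hat w_f,\qquad \gamma=\min_zc(z)-\Delta>0.$$

For a labeling $y$, let $\theta^y_f(t)=0$ if $\mu_f(y(t))>0$, and $\theta^y_f(t)=-\hat w_f$ otherwise. Then $\theta^y(x)=-c(y(x))$, so
$$\mathrm{OPT}(\theta^y)+\Delta\le-\gamma.\tag{3}$$

Adding a nonnegative constant to a certificate for $\theta^y$ thus expresses $c(y(x))-\gamma$ using at most $r+1$ of $L+1$ fixed functions. With $W=\sum_f\hat w_f$, Lemma 2 applies to
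$$\Phi(x,y)=\frac{c(y(x))-\gamma}{W}.$$
Lemma 1 gives $\mathbb E\rho=1$ and $\mathbb E[\rho c]=0$, so the left side in Lemma 2 equals $-\gamma/W$. Taking $\eta=\gamma/(2W)$, and noting that $(L+1)/(r+1)\le L/r$, proves the theorem. $\square$

**Proof of Theorem 4** Keep $M$, $\mathcal S$, $\rho$ and $\theta^y$ from the preceding proof. For $x\in M$, let $\theta^x_f(t)=0$ if $t=x_f$, and $\theta^x_f(t)=-\hat w_f$ otherwise. Write $g(x)$ and $g(y)$ for the values of a node $g$ on $\theta^x$ and $\theta^y$. By (3), the output node has $g(y)<0\le g(x)$ for all $x$ and $y$.

*Light patterns.* A *pattern* is a labeling of at most $n$ positions. Let $d\ge2$ bound the sizes of the label sets, so that there are at most $\Pi=(nNd+1)^n$ patterns. Put
$$\eta_0=\frac{d^{-n}}{4s\Pi},\qquad \eta_j=\frac{\eta_0}{(2p)^{j}},$$
where the integer $p=O(\log(2sN))$ is chosen so that $(1-d^{-n})^p\le\eta_n$.

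We process the nodes in topological order, discarding some labelings at each. Let $Y_g$ be the set of labelings not discarded before $g$. For real $\tau$, a pattern $\pi$ is *light at* $(g,\tau)$ if
$$\Pr[\,y\in Y_g,\ y\text{ extends }\pi,\ g(y)<\tau\,]\le\eta_{|\pi|}.$$
At $g$, discard all labelings in these events, over all $\pi$ and $\tau$ for which $\pi$ is light. For fixed $\pi$ the events are nested in $\tau$, so their union has probability at most $\eta_0$. The total probability discarded in the circuit is therefore at most $d^{-n}/4$.

*Few positions matter.* Let $J_g$ contain the positions of every pattern that is minimal among the light patterns at $(g,\tau)$ for some $\tau$. We claim that $|J_g|=O(p^n)$.

Suppose that for some $j\ge1$, the minimal patterns of size $j$ have more than $j!(pd^n)^j$ distinct sets of positions. By the sunflower lemma (Erdős & Rado, 1960), some $pd^n$ of these sets have all their pairwise intersections equal. Among corresponding patterns, some $p$ of them, say $\pi_1,\dots,\pi_p$, have the same restriction $\sigma$ to this intersection.

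Let $\pi_i$ be minimal at $\tau_i$, and put $\tau=\min_i\tau_i$. Every $\pi_i$ is light at $(g,\tau)$. Outside $\sigma$ the patterns occupy disjoint positions, so a labeling extends $\sigma$ but no $\pi_i$ with probability at most $(1-d^{-n})^p$. The event for $\sigma$ at $(g,\tau)$ thus has probability at most
$$p\eta_j+\eta_n\le\eta_{j-1}\le\eta_{|\sigma|}.$$
So $\sigma$ is light there. This contradicts the minimality of a $\pi_i$ with $\tau_i=\tau$, and proves the claim.

Let $J_g^+$ be the union of $J_g$ and the corresponding sets for the inputs of $g$. By (1), only $O(sp^{n^2})$ members $x\in M$ have $J_g^+[x]\notin\mathcal S$ for some $g$. It suffices to show that every member of $M$ is of this kind. Suppose instead that $J_g^+[x]\in\mathcal S$ for all $g$.

*The contradiction.* Each $z\in\Lambda$ defines a pattern on the positions of $x$. Let $E_g$ be the set of $z$ for which no subpattern of this pattern is light at $(g,g(x))$. Membership in $E_g$ depends only on the coordinates in $J_g[x]$. If $z\in E_g$, then its full pattern is not light, so there is a labeling $y$ with
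$$y\in Y_g,\qquad y(x)=z,\qquad g(y)<g(x).\tag{4}$$
We show by induction that $\mathbb E[\rho\,\mathbf 1_{E_g}]=0$.

- If $g$ is a constant, then $E_g$ is empty by (4).
- If $g$ is the input $\theta_f(t)$, then (4) forces $t=x_f$ and $\mu_f(z_f)=0$. Put $S=J_g[x]$. If some $z\in E_g$ were supported on $S$, consistency would let us change $z$ on $f\setminus S$ so that it became supported on $f$. It would remain in $E_g$, which is impossible. So $E_g$ has probability zero under $\mu_S$.
- If $g$ is a gate with inputs $g_1,g_2$, then (4) and monotonicity give $g_i(y)<g_i(x)$ for some $i$. Since $y$ was not discarded at $g_i$, we have $z\in E_{g_i}$. Thus $E_g\subseteq E_{g_1}\cup E_{g_2}$. All three events depend only on $S=J_g^+[x]\in\mathcal S$, so the union bound under $\mu_S$ applies.

At the output node, however, the event for each pattern at $(g,g(x))$ has probability at least $\frac34d^{-n}>\eta_0$. So $E_g=\Lambda$ and $\mathbb E[\rho\,\mathbf 1_{E_g}]=1$, a contradiction. $\square$

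**Lemma 3** *Let $\Omega$ be a product of domains, and let $1\le s\le|\Omega|$. There is a set $M\subseteq\Omega$ with $|M|\ge2^{-n}s$ for which every set of variables with at least $s$ instantiations is a key.*

**Proof of Lemma 3** Take $M$ maximal with this key property. Every point of $\Omega$ agrees with some member of $M$ on one of these sets. Each member accounts for at most $2^n|\Omega|/s$ points. $\square$

**Proof of Corollaries 2 and 3** A set attaining $\kappa$ has a key among the clusters of a jointree attaining $s^\star$, so $\kappa\le s^\star$. Lemma 3 gives the other inequality.

For Corollary 3, fix any $\Delta$ with $0\le\Delta<e_k$. Every admissible jointree has a cluster of at least $k+1$ variables, so $\kappa\ge2^{-n}q^{k+1}$, while $N=O(q^k)$. For large $q$, Theorems 3 and 4 show that bounds of the stated sizes cannot have error at most $\Delta$. $\square$

**Proof of Corollary 4** At a leaf $u$, apply LP duality to the LP of its jointree. On the solutions extending $u$, with clones set to agree, cost shifts cancel. Hence $\mathrm{OPT}(\theta)+\Delta-\theta(x)$ is a nonnegative combination there of the constant $1$ and the indicators of the table entries.

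Multiply by the indicator of $u$, and sum over the leaves. This gives a certificate whose length is at most twice the total number of entries. It uses only indicators of partial instantiations, of which there are at most $(N+1)^n$. Now apply Theorem 3. $\square$

**Proof of Theorem 5** For the upper bound, branch on a set $Z$ attaining $m$. Once $Z$ is instantiated, exact inference has size $O(q^k)$. This is the reduced search of Choi et al. (2007, Proposition 1).

*The parameters.* For the lower bound, assume $m\ge1$, and let $Z$ range over the sets of fewer than $m$ variables. Apply Theorem 2 to the subsets of $V\setminus Z$ of size at most $k$, and let $\rho^Z$ be given by Lemma 1. Let $c^Z(z)$ count the factors $f$ for which $z$ is unsupported on $f\setminus Z$. By the choice of $m$, we have $\gamma^Z=\min c^Z\ge1$. Fix a minimizer $z^Z$.

Draw independent labelings $y^Z$ of the values of the variables outside $Z$. Put $\varepsilon=2^{-n}\min(1,\min_fw_f)$. Let $\theta_f(t)$ be $-\varepsilon$ times the number of sets $Z$ for which $y^Z(t_{f\setminus Z})$ is unsupported. These parameters respect the ranges, and
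$$\theta(x)=-\varepsilon\sum_Zc^Z(y^Z(x)),\qquad \mathrm{OPT}(\theta)\le-\varepsilon\sum_Z\gamma^Z.$$

Call a value of $v$ *ideal* if $y^Z$ gives it the label $z^Z_v$ for every $Z$ not containing $v$. Call an instantiation $u$ of one of the sets $Z$ *closable* if its values are ideal and it is allowed to be a leaf. We claim that each $u$ is closable with probability $o(1)$, uniformly in $u$.

*Proof of the claim.* Fix $Z$ and $u$, and reveal all $y^{Z'}$ with $Z'\ne Z$. This determines whether the values of $u$ are ideal, and we may assume they are. With probability $1-o(1)$, each variable outside $Z$ has $\Omega(q)$ values whose revealed labels all agree with the minimizers.

There are more than $k$ variables outside $Z$, since $|Z|<m$. By Lemma 3, there is a set $M$ of $\Omega(q^{k+1})$ completions of $u$, using only these values, for which every $(k+1)$-subset of $V\setminus Z$ is a key.

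Let $\mathcal E$ be the set of $y^Z$ that make $u$ closable, and put $\varphi=c^Z-\gamma^Z$. On $M$, the function $\varepsilon\varphi(y^Z(x))$ exceeds $\mathrm{OPT}(\theta)-\theta(x)$ by a nonnegative amount that does not depend on $x$. So Lemma 2 applies, on the variables $V\setminus Z$, to a constant multiple of $\mathbf 1_{\mathcal E}(y^Z)\,\varphi(y^Z(x))$, with $L=r=o(|M|)$. Since $\eta$ is arbitrary,
$$\mathbb E[\mathbf 1_{\mathcal E}H]\ge-o(1),\qquad\text{where } H(y^Z)=\mathbb E_{x\in M}\big[(\rho^Z\varphi)(y^Z(x))\big].$$

By Lemma 1, $\mathbb EH=-\gamma^Z\le-1$. Each value of a variable outside $Z$ occurs in at most $q^k$ members of $M$. Two random members therefore share such a value with probability $O(1/q)$, and otherwise their terms in $H$ are independent. Thus $H$ has variance $O(1/q)$, and
$$\mathbb E[\mathbf 1_{\mathcal E}H]\le-\Pr[\mathcal E]+O(q^{-1/2}).$$
The two estimates give $\Pr[\mathcal E]=o(1)$, as claimed.

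*Counting leaves.* In expectation, $\Omega(q^n)$ complete instantiations use only ideal values, and $o(q^n)$ have a closable restriction. So for some choice of labelings, $\Omega(q^n)$ instantiations are ideal and have no closable restriction. In any search tree, each of them lies below a leaf of depth at least $m$. Such a leaf has at most $q^{n-m}$ completions, so there are $\Omega(q^m)$ leaves. $\square$

## References

Abo Khamis, M., Ngo, H. Q., & Suciu, D. (2017). What do Shannon-type inequalities, submodular width, and disjunctive Datalog have to do with one another? *PODS*.

Aboulker, P., Fiorini, S., Huynh, T., Macchia, M., & Seif, J. (2019). Extension complexity of the correlation polytope. *Oper. Res. Lett.* arXiv:1806.00541.

Abramsky, S., & Brandenburger, A. (2011). The sheaf-theoretic structure of non-locality and contextuality. *New J. Phys.*

Alon, N., & Boppana, R. (1987). The monotone circuit complexity of Boolean functions. *Combinatorica*.

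Berkholz, C., & Vinall-Smeeth, H. (2026). Factorised representations of join queries: Tight bounds and a new dichotomy. *ICDT*. arXiv:2503.20438.

Carbonnel, C., Romero, M., & Živný, S. (2022). The complexity of general-valued constraint satisfaction problems seen from the other side. *SIAM J. Comput.*

Chan, S. O., Lee, J. R., Raghavendra, P., & Steurer, D. (2016). Approximate constraint satisfaction requires large LP relaxations. *J. ACM*.

Choi, A., Chavira, M., & Darwiche, A. (2007). Node splitting: A scheme for generating upper bounds in Bayesian networks. *UAI*. arXiv:1206.5251.

Dechter, R., & Rish, I. (2003). Mini-buckets: A general scheme for bounded inference. *J. ACM*.

Erdős, P., & Rado, R. (1960). Intersection theorems for systems of sets. *J. London Math. Soc.*

Fan, A. Z., Koutris, P., & Zhao, H. (2024). Tight bounds of circuits for sum-product queries. *PODS*.

Garg, A., Göös, M., Kamath, P., & Sokolov, D. (2018). Monotone circuit lower bounds from resolution. *STOC*.

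Greco, G., & Scarcello, F. (2017). The power of local consistency in conjunctive queries and constraint satisfaction problems. *SIAM J. Comput.* See also arXiv:1205.3321.

Hubička, J., Konečný, M., & Nešetřil, J. (2022). All those EPPA classes. *Trans. Amer. Math. Soc.*

Ihler, A., Flerova, N., Dechter, R., & Otten, L. (2012). Join-graph based cost-shifting schemes. *UAI*. arXiv:1210.4878.

Jerrum, M., & Snir, M. (1982). Some exact complexity results for straight-line computations over semirings. *J. ACM*.

Kothari, P., Meka, R., & Raghavendra, P. (2017). Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. *STOC*.

Lee, J. R., Raghavendra, P., & Steurer, D. (2015). Lower bounds on the size of semidefinite programming relaxations. *STOC*.

Lovett, S., Meka, R., Mertz, I., Pitassi, T., & Zhang, J. (2022). Lifting with sunflowers. *ITCS*.

Pudlák, P. (1997). Lower bounds for resolution and cutting plane proofs and monotone computations. *J. Symbolic Logic*.

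Razborov, A. (1985). Lower bounds on the monotone complexity of some Boolean functions. *Dokl. Akad. Nauk SSSR*.

Romero, M., Wrochna, M., & Živný, S. (2021). Treewidth-pliability and PTAS for Max-CSPs. *SODA*. arXiv:1911.03204.

Sontag, D., Meltzer, T., Globerson, A., Jaakkola, T., & Weiss, Y. (2008). Tightening LP relaxations for MAP using message passing. *UAI*. arXiv:1206.3288.

Vorob'ev, N. (1962). Consistent families of measures and their extensions. *Theory Probab. Appl.*

Wainwright, M., Jaakkola, T., & Willsky, A. (2005). MAP estimation via agreement on trees: Message-passing and linear programming. *IEEE Trans. Inf. Theory*.

Wainwright, M., & Jordan, M. (2008). Graphical models, exponential families, and variational inference. *Found. Trends Mach. Learn.*
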